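# Reward-weighted self-training with stale rollouts: Tight convergence times, a sharp staleness threshold, and optimal schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

RE($S$) is the variant of REINFORCE that takes $S$ gradient steps between refreshes of its rollout distribution. For $K$-arm bandits with softmax policies, Wang et al. (2026) proved a $\Theta(1/T)$ rate whose constant depends on the unknown trajectory. They also showed that one large choice of $S$ beats $S=1$ when the optimal action starts with a small probability $x$. We sharpen both results. Let $T_\epsilon$ be the number of gradient steps needed to reach suboptimality $\epsilon$.

1. We bound $T_\epsilon$ for every initial policy, every $S$ and every small $\epsilon$, without any trajectory-dependent quantity. Our bounds are tight up to constants for large $S$ and, when the reward means are distinct, for small $S$.
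2. For the weak initializations of Wang et al., the benefit of staleness appears at a sharp threshold. With learning rate $\eta$, there is a constant $y_\star$ such that $T_\epsilon=\Theta(x^{-(K-1)})$ if $\eta Sx$ tends to a limit below $y_\star$, whereas $T_\epsilon\sim S\log(1/x)/\gamma$ if the limit is above $y_\star$. Here $\gamma$ is the log-ratio of the two largest means.
3. For those initializations, the best fixed $S$ needs $(1+o(1))\frac{y_\star}{\eta\gamma}x^{-1}\log(1/x)$ steps. A decreasing staleness schedule needs only $\Theta(1/x)$ steps, which is optimal among all schedules.

## 1 Introduction

A common way to improve a language model is to sample from it, weight the samples by their rewards, and fine-tune on the result for many steps before sampling again (Zelikman et al., 2022; Dong et al., 2023; Gulcehre et al., 2023). Wang et al. (2026) model this practice by RE($S$), in which $S$ consecutive gradient steps share one rollout distribution. The case $S=1$ is REINFORCE (Williams, 1992). For softmax bandits with exact gradients, they prove global convergence and two quantitative results.

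(1) Their Theorems 3.3 and 3.4 give a $\Theta(1/T)$ rate after a burn-in. Expressed as a number of steps, the upper bound has order $p_{\min}^{-2}(S\log(2+S)+1/\epsilon)$, where $p_{\min}$ is the infimum of the optimal-action probability along the run. For a general initial policy they show only that $p_{\min}>0$. Their lower bound has no corresponding term.

(2) Their Theorem 3.6 considers initial policies whose optimal-action probability $x$ tends to zero. It shows that $S=1$ needs $\Omega(x^{-(K-1)})$ steps, while $O(x^{-1}\log(1/x))$ steps suffice when $S$ is a large enough multiple of $1/x$.

Several questions remain. Can the convergence time be read off from the initial policy? Does the speed-up grow gradually as $S$ goes from $1$ to $1/x$? What is the best staleness, and is the logarithm necessary?

**Contributions and outline.** Section 2 explains our starting point: each stage of RE($S$) repeatedly averages a vector by doubly stochastic matrices. Section 3 derives the following results, under the same step-size condition as Wang et al.

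1. **Theorem 3.** Let $q_0$ be the initial policy, $d_0$ its suboptimality gap, and action 1 the optimal action. Then
$$
T_\epsilon(S)=O\Bigg(\prod_{a\ge2}\Big(1+\frac{q_0(a)}{q_0(1)}\Big)+S\log\frac{d_0}{x\epsilon}+\frac1\epsilon\Bigg),
$$
uniformly in $q_0$, $S$ and $\epsilon$. The last two terms are always necessary. The first disappears for large $S$, and it is necessary for small $S$ when the means are distinct.
2. **Theorem 7.** In the setting of (2), every staleness below a critical value $y_\star/(\eta x)$ by a fixed factor is as slow, in order, as $S=1$. Above the critical value we find the convergence time with its leading constant.
3. **Theorem 8.** We find the asymptotically best fixed staleness, and show that it must pay the logarithm. A decreasing schedule removes the logarithm and attains the optimal order $1/x+1/\epsilon$.

Section 4 discusses earlier work, Section 5 states the limitations, and the appendices contain the full proofs.

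## 2 A high-level view of RE(S) as an averaging process

Consider a bandit with actions $1,\dots,K$ and positive reward means $\mu$. A logit vector $\theta\in\mathbb R^K$ defines the policy $\pi_\theta(a)\propto e^{\theta(a)}$. The value of a policy is $J(\pi)=\langle\pi,\mu\rangle$.

Stage $b$ has length $S_b\ge1$. Write $\pi_{b,s}=\pi_{\theta_{b,s}}$, and let $q_b=\pi_{b,0}$ be the rollout distribution. The updates are
$$
\theta_{b,s+1}=\theta_{b,s}+\eta g_{b,s},\qquad g_{b,s}=q_b\odot\mu-J(q_b)\,\pi_{b,s},\qquad \theta_{b+1,0}=\theta_{b,S_b},
$$
where $\odot$ is the coordinatewise product. We call $(S_b)$ a *schedule*. The constant schedule $S_b=S$ is RE($S$), Algorithm 2 of Wang et al. (2026). The coordinates of $g_{b,s}$ sum to zero, so the sum of the logits is conserved.

Fix a stage and drop the index $b$. Wang et al. observe that the stage is gradient descent on $J(q)\,\mathrm{KL}(\hat q\,\|\,\pi_\theta)$, with target $\hat q=q\odot\mu/J(q)$. Set
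$$
p_s=\pi_{b,s},\qquad u_s=\theta_{b,s}-\theta_{b,0},\qquad \ell=\log\mu,\qquad z_s=\ell-u_s .
$$
The target is reached when $u_s=\ell$, so $z_s$ is the displacement that remains.

Let $\rho_\tau$ be the policy with logits $\theta_{b,0}+\ell-\tau z_s$, so that $\rho_0=\hat q$ and $\rho_1=p_s$. The Jacobian of the softmax is $H(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$. Since $g_s=J(q)(\hat q-p_s)$, integrating along this segment gives
$$
z_{s+1}=P_sz_s,\qquad P_s=I-\eta J(q)\int_0^1H(\rho_\tau)\,d\tau. \tag{1}
$$

Under the step-size condition below, $P_s$ is doubly stochastic, and action $a$ takes part in the averaging at a rate of order $q(a)(1-q(a))$. Actions with $Sq(a)\gg1$ are therefore fitted to the target, while the logits of actions with $Sq(a)\ll1$ barely move. If the optimal action is of the second kind, competition among the other actions can lower its probability and make it still harder to move. This feedback produces the threshold.

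## 3 In-depth analysis of convergence times

**Problem setup.** Throughout, $K\ge2$, the initial logits are finite, and
$$
\mu_{\max}=\mu(1)>\mu(2)\ge\dots\ge\mu(K)=\mu_{\min}>0,\qquad 0<\eta\mu_{\max}<4 .
$$
Put
$$
\Delta=\mu(1)-\mu(2),\qquad \gamma=\log\frac{\mu(1)}{\mu(2)},\qquad L=\log\frac{\mu_{\max}}{\mu_{\min}},\qquad \sigma=1-\frac{\eta\mu_{\max}}4 .
$$
Write $J_b=J(q_b)$, $d_b=\mu_{\max}-J_b$ and $x=q_0(1)$. The numbers of stages and of gradient steps needed to reach accuracy $\epsilon$ are
$$
B_\epsilon=\inf\{b:d_b\le\epsilon\},\qquad T_\epsilon=\sum_{b<B_\epsilon}S_b .
$$
For RE($S$) we write $T_\epsilon(S)$. We always assume $0<\epsilon\le\frac12\min\{d_0,\Delta\}$.

The letters $c$ and $C$ denote positive constants that depend **only on $K$, $\mu$ and $\eta$**. They may change from line to line, while numbered constants stay fixed.

### 3.1 Progress within a stage

Both lemmas hold for every rollout distribution $q$ and every $s\ge0$.

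**Lemma 1 (Averaging).** *The matrix $P_s$ is symmetric and doubly stochastic. Its entries satisfy $P_s(a,a)\ge\sigma$ and*
$$
c\,q(a)q(a')\le P_s(a,a')\le C\,q(a)q(a')\qquad(a\ne a').
$$

**Lemma 2 (One stage).** *Let $m=q(1)(1-q(1))$ and $V=1-\max_aq(a)$.*

*(i) For every $a$,*
$$
|u_s(a)|\le\min\{L,\;Cs\,q(a)(1-q(a))\},\qquad e^{-2L}\le\frac{p_s(a)}{q(a)}\le e^{2L},\qquad \Big|\frac{p_s(a)}{q(a)}-1\Big|\le C\|u_s\|_\infty .
$$

*(ii) The optimal logit satisfies $u_s(1)\ge c\min\{1,sm\}$.*

*(iii) We have $J(p_s)-J(q)\ge\eta\sigma\sum_{k<s}\|g_k\|_2^2$. If $\|g_0\|_1\ge\nu V$ for some $\nu>0$, then*
$$
J(p_s)-J(q)\ge c_\nu\min\{V,sV^2\},
$$
*where $c_\nu>0$ depends only on $K,\mu,\eta,\nu$.*

*(iv) With $\operatorname{logit}t=\log\frac t{1-t}$,*
$$
\Big|\log\frac{p_s(a)}{\hat q(a)}\Big|\le\frac C{\sqrt{(s+1)q(a)}},\qquad |\operatorname{logit}p_s(1)-\operatorname{logit}\hat q(1)|\le\frac C{\sqrt{(s+1)m}} .
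$$

*Proof sketch.* The main new estimate is (ii). Doubly stochastic averaging keeps $z_s(1)+z_s(a)\le\ell(1)+\ell(2)$ for all $a\neq1$. While $u_s(1)\le\gamma/4$, the coordinate $z_s(1)$ therefore exceeds all the others by $\gamma/2$, and averaging lowers it at a rate of order $m$. Appendix A gives the details.

### 3.2 Two-sided bounds in terms of the initial policy

Define
$$
\Pi_b=\prod_{a=2}^K\Big(1+\frac{q_b(a)}{q_b(1)}\Big),\qquad M=\Pi_0^{1/(K-1)},\qquad U_\epsilon(S)=S\log\frac{d_0}{x\epsilon}+\frac1\epsilon .
$$
We always have $1/x\le\Pi_0\le x^{-(K-1)}$.

**Theorem 3 (Convergence time).** *There are constants $c,C,c_0,C_0>0$, depending only on $K,\mu,\eta$, such that the following hold for every initial policy, every $S\ge1$ and every $0<\epsilon\le\frac12\min\{d_0,\Delta\}$.*

*(a) In all cases,*
$$
c\,\big(M+U_\epsilon(S)\big)\le T_\epsilon(S)\le C\,\big(\Pi_0+U_\epsilon(S)\big).
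$$

*(b) If $S\ge C_0/x$, then $T_\epsilon(S)\le C\,U_\epsilon(S)$.*

*(c) If the reward means are distinct and $S\le\max\{1,c_0M\}$, then $T_\epsilon(S)\ge c\,\big(\Pi_0+U_\epsilon(S)\big)$.*

In cases (b) and (c), the theorem determines $T_\epsilon(S)$ up to a constant, jointly in the initial policy, the staleness and the accuracy.

For comparison, take the weak initializations of Wang et al. (2026) with $S=1$. They show that $p_{\min}=O(x^{K-1})$ there, so their upper bound multiplies $1/\epsilon$ by a factor of order at least $x^{-2(K-1)}$. Theorem 3 gives $O(x^{-(K-1)}+1/\epsilon)$.

*Proof sketch.* While $Sq_b(1)$ is small, no logit can fall far below the smaller of its own initial value and the initial optimal logit. Conservation of the logit sum then limits how far any logit can rise, and this phase lasts $O(\Pi_0)$ steps. Afterwards the odds of action 1 grow geometrically until the local rate takes over.

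For the lower bound, $\Pi_b$ stays within a constant factor of $\Pi_0$ until the optimal logit has risen by one. This forces $q_b(1)\le CV_b^{(K-2)/(K-1)}/M$, where $V_b=1-\max_aq_b(a)$. Since $J_b$ increases, the run spends only $O(S+1/v)$ steps with $V_b$ of order $v$. Summing over the scales $v$ gives $M\le C(S+T_\epsilon^{1/(K-1)})$. See Appendix B.

For fixed $S$, the constants in the upper and lower $1/T$ rates can be replaced by a single exact value.

**Proposition 4.** *For every fixed $S$ and every initial policy, $\lim_{b\to\infty}\eta\,bS\,d_b=(K-1)/K$.*

**Remark 5.** The number 4 in the step-size condition cannot be increased. For any value of $\eta\mu_{\max}$ above 4, there is a two-arm instance on which RE(2) has a suboptimal fixed point. Theorem 3(c) also needs some restriction on ties. Appendix B.5 gives both examples.

### 3.3 A sharp threshold for the benefits of off-policyness

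We now adopt the setting of Theorem 3.6 of Wang et al. (2026):

> **(W)** $K\ge3$ and $\mu(2)>\mu(3)$. A positive probability vector $w$ on $\{2,\dots,K\}$ and an accuracy $\epsilon\in(0,\Delta/2)$ are fixed. The initial policy is $q_0=(x,(1-x)w)$, and $x\to0$.

Ties among actions $3,\dots,K$ are allowed. Here $M=\Theta(1/x)$, so Theorem 3 points to $\eta Sx$ as the relevant parameter. Define
$$
\kappa=\frac K{K-1},\qquad G=\Big(\prod_{a\ge2}\mu(a)\Big)^{1/(K-1)},\qquad \Phi(y)=\frac{\mu_{\max}}{G+(\mu_{\max}-G)e^{-\kappa\mu_{\max}y}} .
$$
Let $w_b(a)\propto w(a)\mu(a)^b$ be a probability vector on $\{2,\dots,K\}$, and let $J^w_b=\sum_{a\ge2}w_b(a)\mu(a)$. We will show that, in the limit, $\eta Sq_b(1)$ follows the scalar recursion
$$
y_{b+1}=\frac{G\,\Phi(y_b)}{J^w_b}\,y_b. \tag{2}
$$
We have $J^w_b\to\mu(2)>G$. The equation $G\Phi(y)=\mu(2)$ has the unique solution
$$
\bar y=\frac1{\kappa\mu_{\max}}\log\frac{\mu(2)(\mu_{\max}-G)}{G\Delta}>0 .
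$$

**Lemma 6 (Critical value).** *There is a number $y_\star=y_\star(\mu,w)\in[w(2)\bar y,\ \bar y]$ such that the solution of (2) tends to zero geometrically if $0<y_0<y_\star$, and tends to infinity if $y_0>y_\star$.*

**Theorem 7 (Sharp threshold).** *Assume (W), and consider any sequence of pairs $(x,S)$ with $x\to0$.*

*(a) If $\limsup\eta Sx<y_\star$, then*
$$
T_\epsilon(S)=\Theta\big(x^{-(K-1)}\big).
$$

*(b) If $\liminf\eta Sx>y_\star$, then*
$$
T_\epsilon(S)=(1+o(1))\,\frac{S\log(1/x)}{\gamma}.
$$

*(c) For every $\alpha\in(1,K-1)$ there is a sequence with $\eta Sx\to y_\star$ and $T_\epsilon(S)=\Theta(x^{-\alpha})$.*

*The implicit constants may depend on $K,\mu,\eta,w,\epsilon$ and the sequence.*

A staleness of $0.99\,y_\star/(\eta x)$ is thus as slow, up to a constant, as on-policy training. A staleness of $1.01\,y_\star/(\eta x)$ is faster by a factor of order $x^{-(K-2)}/\log(1/x)$. Part (c) shows that no single order can be assigned to the critical case.

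*Proof sketch.* A stage has two time scales. Actions $2,\dots,K$ are fitted during a vanishing fraction of the stage. Conservation of the logit sum then ties $p_s(1)$ to $u_s(1)$, and $e^{\kappa u_s(1)}$ follows a logistic equation in the rescaled time $s/S$. Solving this equation gives (2).

Above $y_\star$, the quantity $Sq_b(1)$ becomes large after boundedly many stages. Below $y_\star$, the policy concentrates on action 2 while $\Pi_b$ is still of order $x^{-(K-1)}$, and the argument behind Theorem 3(c) applies. See Appendix C.

### 3.4 Optimal staleness

**Theorem 8.**

*(a) Assume (W). Then*
$$
\min_{S\ge1}T_\epsilon(S)=(1+o(1))\,\frac{y_\star}{\eta\gamma}\cdot\frac{\log(1/x)}x,
$$
*and every minimizer satisfies $\eta Sx\to y_\star$.*

*(b) In the general setup, let $\underline x\in(0,1)$ and use the schedule*
$$
S_b=\big\lceil C_0\big(1+\underline x^{-1}e^{-\gamma b/2}\big)\big\rceil .
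$$
*Then $T_\epsilon\le C(1/\underline x+1/\epsilon)$ for every initial policy with $q_0(1)\ge\underline x$.*

*(c) Every schedule satisfies $T_\epsilon\ge c(M+1/\epsilon)$.*

For the initial policies in (W), parts (b) and (c) show that the optimal order over all schedules is $1/x+1/\epsilon$.

*Proof sketch.* A fixed staleness must exceed the threshold, and then pays for that length in each of about $\log(1/x)/\gamma$ stages. But stage $b$ only needs a length of order $1/q_b(1)$, and these lengths form a geometric series. See Appendix D.

## 4 Related work

**Reward-weighted self-training.** The closest work is Wang et al. (2026), from which we take the model and several tools:

- The ascent inequality in Lemma 2(iii) and the $O(1/S)$ fitting bound behind Lemma 2(iv) are theirs. We reprove them for completeness.
- The second claim of Lemma 2(iii) adapts their argument that the gradient persists during the first part of a stage.
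- The two estimates in Lemma B.1 are variants of their log-odds and local progress bounds.
- Their lower bound for $S=1$ uses a product of probability ratios and a comparison with the bandit on actions $2,\dots,K$. Our $\Pi_b$ modifies that product, and Appendix C reuses the comparison.

Ghosh et al. (2020) gave an earlier improvement bound for reward-weighted likelihood. Štrupl et al. (2022) and Arnal et al. (2025) prove convergence when each stage is fitted exactly. The threshold studied here arises from incomplete fitting, so it does not appear in that limit.

**Softmax policy gradient.** For $S=1$, Mei et al. (2020b) proved the $O(1/T)$ rate with a trajectory-dependent constant, and Walton (2020) gave a Lyapunov analysis in continuous time. Mei et al. (2020a) showed that escape from a suboptimal corner is slow. Shang et al. (2026) proved that gradient flow can be attracted to mediocre actions and stall there. Mei and Osband (2026) speed up the escape by gating the gradient. Our upper bound tracks $e^{-\theta(a)}$ together with the conserved logit sum, a device that Lattimore (2026) uses for on-policy stochastic bandits started from the uniform policy.

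**Averaging.** The fact that doubly stochastic matrices cannot increase sums of the largest coordinates is classical in majorization theory (Marshall et al., 2011). We use it to control a single logit over a stage of arbitrary length.

## 5 Limitations and future work

Like those of Wang et al. (2026), our results concern exact gradients, tabular softmax policies and positive reward means. We report no experiments.

Our constants are not optimized and may be exponential in $K$. When the optimal action is initially the most likely one, the constants of Wang et al. have a better dependence on $K$. For general initial policies, Theorem 3 does not determine the order of $T_\epsilon(S)$ in the range $c_0M<S<C_0/x$; Theorem 7 treats that range only for the family (W). The schedule in Theorem 8 uses instance constants and a lower bound on $x$. It would be useful to know how much of the speed-up survives without this information, and with finitely many samples.

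## A Proofs for Section 3.1

We regard the inner iteration as defined for all $s\ge0$, and abbreviate $J=J(q)\in[\mu_{\min},\mu_{\max}]$.

**Proof of Lemma 1.** The matrix $H(\pi)$ is symmetric with zero row sums. By (1), $P_s$ is symmetric with unit row sums, and for $a\ne a'$,
$$
P_s(a,a')=\eta J\int_0^1\rho_\tau(a)\rho_\tau(a')\,d\tau>0,\qquad P_s(a,a)=1-\eta J\int_0^1\rho_\tau(a)(1-\rho_\tau(a))\,d\tau\ge\sigma .
$$
So $P_s$ is doubly stochastic. Since $z_0=\ell$, every coordinate of every $z_s$ lies in $[\ell(K),\ell(1)]$, an interval of length $L$. Any two coordinates of $\ell-\tau z_s$ therefore differ by at most $2L$. Hence $e^{-2L}\le\rho_\tau(a)/q(a)\le e^{2L}$, which gives the off-diagonal bounds. ∎

**Proof of Lemma 2.** By (1),
$$
u_{s+1}(a)-u_s(a)=\sum_{a'\ne a}P_s(a,a')\big(z_s(a)-z_s(a')\big). \tag{3}
$$

*Part (i).* Both $\ell(a)$ and $z_s(a)$ lie in $[\ell(K),\ell(1)]$, so $|u_s(a)|\le L$. By Lemma 1, each increment (3) is at most $Cq(a)(1-q(a))$ in absolute value. The other two bounds follow from $|\log(p_s(a)/q(a))|\le2\|u_s\|_\infty\le2L$.

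*Part (ii).* We have $z_s=Q\ell$ for a doubly stochastic matrix $Q$. For $a\ne1$, the weights $Q(1,j)+Q(a,j)$ lie in $[0,1]$ and sum to 2 over $j$. Thus $z_s(1)+z_s(a)\le\ell(1)+\ell(2)$. Together with $z_s(a)\le\ell(1)$, this gives
$$
z_s(1)-z_s(a)\ge\max\{\gamma-2u_s(1),\,-u_s(1)\}.
$$
By Lemma 1, $\sum_{a\ne1}P_s(1,a)\in[cm,1-\sigma]$. There are two cases in (3).

- If $u_s(1)\le\gamma/4$, then $u_{s+1}(1)\ge u_s(1)+cm\gamma/2$.
- If $u_s(1)>\gamma/4$, then $u_{s+1}(1)\ge\sigma u_s(1)>\sigma\gamma/4$.

Induction yields $u_s(1)\ge\min\{\sigma\gamma/4,\ cms\gamma/2\}$.

*Part (iii).* Let $F_s=\mathrm{KL}(\hat q\|p_s)$. The function $\theta\mapsto J\,\mathrm{KL}(\hat q\|\pi_\theta)$ is convex and has gradient $-g_s$ at $\theta_{b,s}$. Its Hessian is $JH(\pi_\theta)\preceq(\mu_{\max}/2)I$. The descent lemma gives
$$
J(F_k-F_{k+1})\ge\eta\sigma\|g_k\|_2^2 .
$$
The first claim follows by summing, because $\log t\le t-1$ implies
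$$
J(F_0-F_s)=\sum_aq(a)\mu(a)\log\frac{p_s(a)}{q(a)}\le J(p_s)-J(q).
$$

For the second claim, let $j$ maximize $q$. Every action has $q(a)(1-q(a))\le V$, so (i) gives
$$
\|g_k-g_0\|_1=J\|p_k-q\|_1\le2J\sum_{a\ne j}|p_k(a)-q(a)|\le CkV^2 .
$$
Hence $\|g_k\|_2\ge\nu V/(2\sqrt K)$ whenever $k\le\nu/(2CV)$. At least $\min\{s,\nu/(2CV)\}$ of the indices $0\le k<s$ meet this condition. Now apply the first claim.

*Part (iv).* By Gershgorin's theorem, the eigenvalues of $P_k$ lie in $[2\sigma-1,1]$. Therefore
$$
\|z_k\|_2^2-\|z_{k+1}\|_2^2=z_k^\top(I-P_k^2)z_k\ge2\sigma z_k^\top(I-P_k)z_k=2\sigma\eta\langle z_k,g_k\rangle\ge2\sigma\eta JF_k,
$$
where the last step is convexity. Since $F_k$ is nonincreasing, summing over $0\le k\le s$ gives
$$
F_s\le\frac C{s+1}. \tag{4}
$$
We also have $F_s\ge\sum_a(\sqrt{\hat q(a)}-\sqrt{p_s(a)})^2$, and
$$
|\sqrt t-\sqrt{t'}|\ge\tfrac12\sqrt{\min\{t,t'\}}\,|\log(t/t')|\qquad(t,t'>0).
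$$
Both $\hat q(a)$ and $p_s(a)$ are at least $e^{-2L}q(a)$, so the first bound follows.

Merging actions $2,\dots,K$ cannot increase the KL divergence. The same argument then bounds $\big|\log\frac{1-p_s(1)}{1-\hat q(1)}\big|$ by $C/\sqrt{(s+1)(1-q(1))}$. Adding the first bound for $a=1$ proves the second bound. ∎

## B Proofs for Section 3.2

### B.1 Estimates valid for every schedule

Write $\theta_b=\theta_{b,0}$, and set
$$
h_b=\operatorname{logit}q_b(1),\qquad r_b(a)=\frac{q_b(a)}{q_b(1)},\qquad V_b=1-\max_aq_b(a),
$$
$$
\varphi_b=\theta_b(1)-\theta_0(1),\qquad \delta_b=\varphi_{b+1}-\varphi_b .
$$
By Lemma 2, $0<\delta_b\le L$. Also $d_b$ is strictly decreasing, because $g_{b,0}(1)=q_b(1)d_b>0$.

Let $\bar b=B_{\Delta/2}$, so that $\bar b\le B_\epsilon$. From $\Delta(1-q_b(1))\le d_b\le\mu_{\max}(1-q_b(1))$ we obtain
$$
1-q_b(1)>\frac\Delta{2\mu_{\max}}\ \text{ and }\ h_b\le C\quad(b<\bar b),\qquad\qquad q_b(1)\ge\frac12\quad(b\ge\bar b). \tag{5}
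$$

**Lemma B.1.**

*(a) For $b<\bar b$,*
$$
h_{b+1}-h_b\ge\gamma-\frac C{\sqrt{S_bq_b(1)}} .
$$
*In particular, there is a constant $C_0$ such that $h_{b+1}-h_b\ge\gamma/2$ whenever $b<\bar b$ and $S_bq_b(1)\ge C_0$.*

*(b) For $b\ge\bar b$, we have $d_b-d_{b+1}\ge c\min\{d_b,S_bd_b^2\}$. In particular, $B_\epsilon\le\bar b+C/\epsilon$.*

*Proof.* (a) The odds of action 1 under $\hat q_b$ are at least $\mu(1)/\mu(2)$ times its odds under $q_b$. Apply Lemma 2(iv) and (5).

(b) Here $V_b=1-q_b(1)\ge d_b/\mu_{\max}$ and $\|g_{b,0}\|_1\ge q_b(1)d_b\ge\Delta V_b/2$. Lemma 2(iii) gives the first claim. It implies $1/d_{b+1}-1/d_b\ge c\min\{2/\Delta,1\}$, which gives the second. ∎

This fixes the constant $C_0$ used in Theorems 3 and 8.

**Lemma B.2.** *For every $b$, we have $|\log\Pi_b-\log\Pi_0|\le C\varphi_b$.*

*Proof.* Let $u=\theta_{b+1}-\theta_b$ and $m=q_b(1)(1-q_b(1))$. For $a\ge2$,
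$$
q_b(a)=q_b(1)q_b(a)+m\,r_b(a)\le m\,(1+r_b(a)).
$$
Lemma 2(i) and (ii) therefore give $|u(a)|\le C(1+r_b(a))\delta_b$. Now write
$$
\log\Pi_b=\sum_{a\ge2}\log r_b(a)+\sum_{a\ge2}\log\Big(1+\frac1{r_b(a)}\Big).
$$
During stage $b$, the first sum changes by $-K\delta_b$, by conservation of the logit sum.

In the second sum, $1/r_b(a)$ is multiplied by $e^{\delta_b-u(a)}$. For $|t|\le2L$, the derivative of $t\mapsto\log(1+e^t/r)$ lies in $[0,e^{2L}/(1+r)]$. Each term thus changes by at most $C|\delta_b-u(a)|/(1+r_b(a))\le C\delta_b$. Summing over stages proves the lemma. ∎

### B.2 Upper bounds in Theorem 3

Let $S_b=S$, and define
$$
b_1=\inf\{b:\ b\ge\bar b\ \text{ or }\ Sq_b(1)\ge C_0\}.
$$
Shift the initial logits by a common constant so that $\theta_0(1)=0$. Then $\theta_b(1)=\varphi_b$ and $r_b(a)=e^{\theta_b(a)-\varphi_b}$. Since $\delta_b\le L$,
$$
\sum_be^{-\varphi_b}\delta_b\le e^L\int_0^\infty e^{-t}\,dt=e^L. \tag{6}
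$$

**Stages before $b_1$.** For $b<b_1$, Lemma 2(ii), (5) and $Sq_b(1)<C_0$ give
$$
\delta_b\ge c\,Sq_b(1). \tag{7}
$$
For $a\ge2$, Lemma 2(i) then gives $|\theta_{b+1}(a)-\theta_b(a)|\le\min\{L,Cr_b(a)\delta_b\}$. Hence
$$
e^{-\theta_{b+1}(a)}-e^{-\theta_b(a)}\le Ce^{-\theta_b(a)}r_b(a)\delta_b=Ce^{-\varphi_b}\delta_b .
$$
By (6), $e^{-\theta_b(a)}\le e^{-\theta_0(a)}+C$ for $b<b_1$. Equivalently,
$$
\theta_0(a)-\theta_b(a)\le\log(1+Cr_0(a)).
$$
For $j\ge2$, conservation of the logit sum gives
$$
\theta_b(j)=\theta_0(j)-\varphi_b+\sum_{a\ne1,j}\big(\theta_0(a)-\theta_b(a)\big).
$$
It follows that $r_b(j)\le C\Pi_0e^{-2\varphi_b}$. By (5), $1/q_b(1)\le C\sum_{j\ge2}r_b(j)$. Combining this with (7),
$$
S\le\frac{C\delta_b}{q_b(1)}\le C\Pi_0e^{-\varphi_b}\delta_b .
$$
Summing over $b<b_1$ and using (6) yields $b_1S\le C\Pi_0$. If $S\ge C_0/x$, then $b_1=0$.

**Stages from $b_1$ to $\bar b$.** Suppose that $b_1<\bar b$, so that $Sq_{b_1}(1)\ge C_0$. Either $b_1=0$ or $Sx<C_0$, and in both cases $q_{b_1}(1)\ge x$. Lemma B.1(a) and induction give
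$$
h_b\ge h_{b_1}+\frac\gamma2(b-b_1)\quad(b_1\le b\le\bar b),\qquad h_{b_1}\ge\log x. \tag{8}
$$
By (5), $\bar b-b_1\le C(1+\log(1/x))$.

**Stages after $\bar b$.** Let $v=2^{-k}d_0>\epsilon$, with $k\ge0$ an integer. By Lemma B.1(b), at most $C(1+1/(Sv))$ stages $b\ge\bar b$ have $d_b\in(v/2,v]$. Summing over these $v$,
$$
S(B_\epsilon-\bar b)\le C\Big(S+S\log\frac{d_0}\epsilon+\frac1\epsilon\Big).
$$

Since $\log(d_0/\epsilon)\ge\log2$, the three estimates prove the upper bounds in (a) and (b). ∎

### B.3 Lower bounds in Theorem 3

Consider any schedule, and let $n=\inf\{b:\varphi_b\ge1\}$. For $b\le n$ we have $\varphi_b\le1+L$, so $\Pi_b\ge c\Pi_0$ by Lemma B.2. The identity
$$
q_b(1)^{K-1}\,\Pi_b=\prod_{a\ge2}\big(q_b(1)+q_b(a)\big) \tag{9}
$$
then gives $q_b(1)\le C_1/M$ for a constant $C_1$.

Call the initial policy *weak* if $M>KC_1$. If it is not weak, then $\Pi_0\le C$, and $T_\epsilon\ge1$ already gives $T_\epsilon\ge c\Pi_0\ge cM$.

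If it is weak, then $q_b(1)<1/K$ for $b\le n$, so $n\le\bar b\le B_\epsilon$. Moreover, a most likely action $j$ differs from 1, and each factor in (9) with $a\ne j$ is at most $V_b$. Thus
$$
q_b(1)\le\frac{C_1}M\,V_b^\beta\quad(b\le n),\qquad \beta=\frac{K-2}{K-1}. \tag{10}
$$

**Lemma B.3.** *Every schedule satisfies $B_\epsilon\ge c\log\frac{d_0}{x\epsilon}$ and $T_\epsilon\ge c(M+1/\epsilon)$.*

*Proof.* We may assume that $B=B_\epsilon$ is finite. By Lemma 2(i) and (5),
$$
\epsilon\ge d_B\ge e^{-2LB}d_0,\qquad \tfrac12\le q_B(1)\le e^{2LB}x .
$$
So $\log\frac{d_0}{x\epsilon}\le4LB+\log2\le CB$, because $B\ge1$.

Every action has $q_b(a)(1-q_b(a))\le1-q_b(1)\le d_b/\Delta$. Lemma 2(i) therefore gives $d_b-d_{b+1}\le CS_bd_b^2$. Since also $d_{b+1}\ge e^{-2L}d_b$, we obtain $1/d_{b+1}-1/d_b\le CS_b$. Summing,
$$
CT_\epsilon\ge\frac1\epsilon-\frac1{d_0}\ge\frac1{2\epsilon}.
$$

Finally, for a weak initial policy, $1\le\varphi_n\le C\sum_{b<n}S_bq_b(1)\le CT_\epsilon/M$. ∎

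This proves the lower bound in Theorem 3(a). The next lemma is used for both Theorem 3(c) and Theorem 7(a).

**Lemma B.4.** *Let $K\ge3$ and $S_b=S$, and suppose that the initial policy is weak. Suppose also that $V_b\le v_0$ and $\|g_{b,0}\|_1\ge\nu V_b$ for all $b<n$. Then*
$$
M\le C_\nu\Big(Sv_0^\beta+(nS)^{1/(K-1)}\Big),
$$
*where $C_\nu$ depends only on $K,\mu,\eta,\nu$.*

*Proof.* The upper bound of Theorem 3 shows that $n$ is finite. Put $T=nS$. By Lemma 2(i) and (10),
$$
1\le\varphi_n\le\frac CM\,S\sum_{b<n}V_b^\beta. \tag{11}
$$

Fix $v>0$, and consider the stages $b<n$ with $V_b\in(v/2,v]$. For each of them, $J_b$ is within $\mu_{\max}v$ of one of the $K$ reward means. By Lemma 2(iii) and monotonicity of $J_b$, the values $J_b$ at any two of these stages differ by at least $\frac14c_\nu\min\{v,Sv^2\}$. There are therefore at most $C_\nu(1+1/(Sv))$ such stages.

Apply this count to the values $v=2^{-k}v_0>1/T$, with $k\ge0$. The stages with $V_b\le1/T$ contribute at most $T^{1-\beta}$ to $S\sum_{b<n}V_b^\beta$. Since $0<\beta<1$, summing two geometric series and enlarging $C_\nu$ gives
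$$
S\sum_{b<n}V_b^\beta\le T^{1-\beta}+C_\nu\sum_v\big(Sv^\beta+v^{\beta-1}\big)\le C_\nu\big(Sv_0^\beta+T^{1-\beta}\big).
$$
Substitute this into (11), noting that $1-\beta=1/(K-1)$. ∎

Because $\|g_{b,0}\|_1=\sum_aq_b(a)|\mu(a)-J_b|$, the gradient hypothesis of Lemma B.4 holds whenever
$$
\text{at most one action }a\text{ has }|\mu(a)-J_b|<\nu. \tag{12}
$$

**Proof of Theorem 3(c).** By part (a), it suffices to show $T_\epsilon(S)\ge c\Pi_0$. If $K=2$, then $M=\Pi_0$ and Lemma B.3 applies. So let $K\ge3$, and let the initial policy be weak.

Condition (12) holds with $\nu$ equal to half the smallest difference between two means. Take $v_0=1$ and $c_0=1/(2C_\nu)$. If $S\le c_0M$, Lemma B.4 gives $T_\epsilon(S)\ge nS\ge c\Pi_0$. In the remaining case $S=1>c_0M$, so $\Pi_0\le C$ and the bound is immediate. ∎

### B.4 Proof of Proposition 4

By Theorem 3, $d_b\to0$. Since $S$ is fixed, Lemma 2(i) shows that $\pi_{b,s}(a)/q_b(a)\to1$ uniformly in $s\le S$. Put $\Delta_a=\mu_{\max}-\mu(a)$. The update rule and conservation of the logit sum give
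$$
\theta_{b+1}(a)-\theta_b(a)\sim-\eta S\Delta_aq_b(a)\quad(a\ge2),\qquad \delta_b\sim\eta Sd_b .
$$
With $Z_b=\sum_je^{\theta_b(j)}$, it follows that
$$
e^{-\theta_{b+1}(a)}-e^{-\theta_b(a)}\sim\frac{\eta S\Delta_a}{Z_b}\qquad(a\ge2).
$$

If $\sum_b1/Z_b$ were finite, all suboptimal logits would have finite limits. By conservation, so would the optimal logit, contradicting $d_b\to0$. Hence $e^{-\theta_b(a)}\sim\eta S\Delta_a\sum_{k<b}1/Z_k$.

The $K-1$ numbers $\Delta_aq_b(a)$ are thus asymptotically equivalent, and they sum to $d_b$. Consequently
$$
\frac1{r_{b+1}(a)}-\frac1{r_b(a)}\sim\frac{\eta S\,(d_b+\Delta_aq_b(a))}{q_b(a)}\longrightarrow\eta SK\Delta_a .
$$
So $\Delta_aq_b(a)\sim1/(\eta KSb)$. Summing over $a\ge2$ completes the proof. ∎

### B.5 Examples for Remark 5

**Large steps.** By scaling, take $\mu=(1,e^{-\gamma})$ and $\eta>4$. Let $f(t)=1/(1+e^{-t})$. In a stage that starts at log-odds $h$, the inner update of the log-odds is
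$$
t\mapsto t+2\eta J(q)\big(f(h+\gamma)-f(t)\big).
$$
At $h=0$, two steps change the log-odds by $\eta(1-\eta/4)\gamma+O(\gamma^2)$, which is negative for small $\gamma$. Fix such a $\gamma$. As $h\to-\infty$, the change is $(4+o(1))\eta\Delta f(h)>0$. By continuity, the change vanishes at some finite $h$.

**Ties.** Let $K\ge3$ and $S=1$. Suppose that all suboptimal actions have the same mean and the same initial probability. Their logits stay equal, so $h_{b+1}-h_b=\frac K{K-1}\delta_b$. For $b<\bar b$, Lemma 2(ii) and (5) give $\delta_b\ge ce^{h_b}$, and hence $e^{-h_b}-e^{-h_{b+1}}\ge c$. Therefore $T_\epsilon(1)=O(1/x+1/\epsilon)$, although $\Pi_0=\Theta(x^{-(K-1)})$.

## C Proofs for Section 3.3

We assume (W) throughout this appendix. Constants hidden in asymptotic notation may also depend on $w$, $\epsilon$ and the sequence. Since $d_0\ge\Delta(1-x)$, the standing condition on $\epsilon$ holds for small $x$.

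### C.1 The limiting recursion

**Proof of Lemma 6.** The function $\Phi$ is continuous and strictly increasing. We have $J_b^w\le\mu(2)$ and
$$
\prod_{b<k}J^w_b=\sum_{a\ge2}w(a)\mu(a)^k\ge w(2)\mu(2)^k .
$$
Consequently, if $y_b\le y'$ for all $b<k$, then
$$
y_k\le\frac{y_0}{w(2)}\Big(\frac{G\Phi(y')}{\mu(2)}\Big)^k. \tag{13}
$$

Let $E$ be the set of $y_0>0$ for which some $y_b$ exceeds $\bar y$. Each $y_b$ is continuous and increasing in $y_0$, so $E=(y_\star,\infty)$ for some $y_\star\le\bar y$. Induction using (13) with $y'=\bar y$ shows that $w(2)\bar y\notin E$. Hence $y_\star\ge w(2)\bar y$.

If $y_b>\bar y$, then $y_{k+1}/y_k\ge G\Phi(y_b)/\mu(2)>1$ for all $k\ge b$. Every solution that starts in $E$ therefore tends to infinity.

Now let $y_0=\lambda y_\star$ with $0<\lambda<1$, and let $(y^\star_b)$ be the solution started at $y_\star$. Monotonicity of $\Phi$ gives $y_b\le\lambda y_b^\star\le\lambda\bar y$ by induction. Geometric decay follows from (13) with $y'=\lambda\bar y$. ∎

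**Lemma C.1.** *Suppose that $x\to0$ and $S\to\infty$. Then $q_b\to(0,w_b)$ for each fixed $b$. If also $\eta Sx\to y_0\in(0,\infty)$, then for each fixed $b$,*
$$
\eta Sq_b(1)\to y_b,\qquad \delta_b\to\kappa^{-1}\log\Phi(y_b),
$$
*where $(y_b)$ solves (2).*

*Proof.* By (4) and Pinsker's inequality, $\|q_{b+1}-\hat q_b\|_1\to0$. The map $q\mapsto\hat q$ is continuous on the closed simplex, so the first claim follows by induction.

For the second claim, assume inductively that $Y:=\eta Sq_b(1)\to y_b$, and use the single-stage notation of Section 2. Define
$$
\xi_s=\frac1{K-1}\sum_{a\ge2}\log\frac{p_s(a)}{\hat q(a)} .
$$
Since $q(a)\to w_b(a)>0$ for $a\ge2$, Lemma 2(iv) gives $\xi_s=O((s+1)^{-1/2})$, uniformly in $s$.

The vectors $\log(p_s/\hat q)$ and $u_s-\ell$ differ by a multiple of the all-ones vector, and $\sum_{a\ge2}u_s(a)=-u_s(1)$. Hence
$$
\log\frac{p_s(1)}{\hat q(1)}-\xi_s=\kappa u_s(1)+\log\frac G{\mu_{\max}} .
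$$
Equivalently,
$$
J(q)\,p_s(1)=q(1)\,G\,e^{\kappa u_s(1)+\xi_s}. \tag{14}
$$
The update of the optimal logit is therefore exactly
$$
u_{s+1}(1)=u_s(1)+\frac YS\Big(\mu_{\max}-Ge^{\kappa u_s(1)+\xi_s}\Big).
$$

The function $\psi(\tau)=\kappa^{-1}\log\Phi(y_b\tau)$ satisfies $\psi(0)=0$ and $\psi'=y_b(\mu_{\max}-Ge^{\kappa\psi})$. Both $\psi$ and $u_s(1)$ take values in $[0,L]$. So the error $E_s=|u_s(1)-\psi(s/S)|$ satisfies $E_0=0$ and
$$
E_{s+1}\le\big(1+O(1/S)\big)E_s+O\Big(\frac{|Y-y_b|+(s+1)^{-1/2}+S^{-1}}S\Big).
$$
Iterating gives $E_S=O(|Y-y_b|+S^{-1/2})\to0$, so $\delta_b\to\psi(1)$. Taking $s=S$ in (14) now gives
$$
\eta Sq_{b+1}(1)\to\frac{y_b\,G\,\Phi(y_b)}{J_b^w}=y_{b+1}.\qquad∎
$$

### C.2 Part (a) of Theorem 7: below the threshold

Since $S=O(1/x)$ and $K\ge3$, Theorem 3(a) gives $T_\epsilon(S)=O(x^{-(K-1)})$.

For the lower bound, it suffices to show that every subsequence has a further subsequence on which $\liminf x^{K-1}T_\epsilon(S)>0$. We may thus assume that $\eta Sx\to y_0\in[0,y_\star)$, and that $S$ is either constant or tends to infinity. We will apply Lemma B.4 to the run restarted at a large fixed stage $k$.

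**The value at stage $k$.** We claim that $J_k$ tends to a limit $J_k'<\mu(2)$ as $x\to0$, and that $J'_k\to\mu(2)$ as $k\to\infty$. If $S\to\infty$, this is Lemma C.1, with $J_k'=J_k^w$.

If $S$ is constant, write the inner update as $p_{s+1}\propto p_s\odot e^{\eta g_s}$. This shows that the stage map extends continuously to the closed simplex. On the face $q(1)=0$, it is RE($S$) for the bandit on actions $2,\dots,K$. Started at $w$, that run keeps full support, and it converges to action 2 by Theorem 3. This proves the claim.

**The product at stage $k$.** Put $M_k=\Pi_k^{1/(K-1)}$. By Lemma B.2,
$$
M_k\ge e^{-C\varphi_k}M,\qquad M=\Theta(1/x).
$$
Since $\varphi_k\le kL$, we have $M_k=\Omega(1/x)$ for each fixed $k$. Moreover, there is a finite number $A$, independent of $k$, such that
$$
\limsup_{x\to0}S/M_k\le A. \tag{15}
$$
Indeed, if $y_0=0$, the left side is zero. If $y_0>0$, then Lemma C.1, the bound $\log\Phi(y)\le\kappa\mu_{\max}y$ and Lemma 6 give
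$$
\lim_{x\to0}\varphi_k\le\mu_{\max}\sum_{b\ge0}y_b<\infty,
$$
which implies (15).

**The restarted run.** Define
$$
v_k=\frac{2(\mu(2)-J'_k)}{\mu(2)-\mu(3)},\qquad \nu=\tfrac12\min\{\Delta,\ \mu(2)-\mu(3)\}.
$$
Fix $k$ so large that $v_k<1$ and $C_\nu Av_k^\beta<1/2$. For small $x$, the policy $q_k$ is weak. Let $n$ be the index of Appendix B.3 for the run started at $q_k$.

For $k\le b\le k+n$ we have $q_b(1)\le C_1/M_k=o(1)$, so $T_\epsilon(S)\ge nS$. For the same stages,
$$
J_k\le J_b\le\mu(2)+\Delta q_b(1)-(\mu(2)-\mu(3))\sum_{a\ge3}q_b(a).
$$
Hence $V_b\le1-q_b(2)\le v_k/2+o(1)\le v_k$, uniformly over these stages. Since $v_k<1$, we also have $J_b>(\mu(2)+\mu(3))/2$ for small $x$, so (12) holds. Lemma B.4 gives
$$
M_k\le C_\nu Sv_k^\beta+C_\nu(nS)^{1/(K-1)} .
$$
By (15), the first term on the right is eventually at most $M_k/2$. Therefore $T_\epsilon(S)\ge cM_k^{K-1}=\Omega(x^{-(K-1)})$. ∎

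### C.3 Part (b) of Theorem 7: above the threshold

The lower bound in the next lemma also holds at the threshold, which is needed for Theorem 8(a). The index $b_1$ is the one defined in Appendix B.2.

**Lemma C.2.** *If $x\to0$ and $\liminf Sx>0$, then*
$$
(1-o(1))\,\frac{\log(1/x)}\gamma\le B_\epsilon\le b_1+\frac{\log(1/x)}\gamma+O(1).
$$

*Proof.* By the definition of $b_1$ and Lemma 2(i),
$$
q_{b_1}(1)\le\max\{x,\ e^{2L}C_0/S\}=O(x).
$$
So for small $x$ we have $b_1<\bar b$ and $Sq_{b_1}(1)\ge C_0$. For $b_1\le b<\bar b$, (5) and (8) give
$$
q_b(1)\ge ce^{h_b}\ge c\,q_{b_1}(1)\,e^{\gamma(b-b_1)/2}.
$$
It follows that
$$
\sum_{b_1\le b<\bar b}\big(Sq_b(1)\big)^{-1/2}\le C. \tag{16}
$$

*Upper bound.* Lemma B.1(a), (8) and (16) give $h_b\ge\log x+\gamma(b-b_1)-C$ for $b_1\le b<\bar b$. By (5), $\bar b\le b_1+\gamma^{-1}\log(1/x)+C$. Lemma B.1(b) adds $O(1)$ further stages.

*Lower bound.* Lemma 2(iv) gives
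$$
\log\frac{q_{b+1}(1)}{q_b(1)}\le\log\frac{\mu_{\max}}{J_b}+\frac C{\sqrt{Sq_b(1)}} .
$$
Fix $k$, and sum over $b_1\le b<\bar b$. The first term on the right is at most $L$ for $b<k$, and at most $\log(\mu_{\max}/J_k)$ for $b\ge k$. Using (16) and $q_{\bar b}(1)\ge1/2$, we obtain
$$
\log(1/x)-O(1)\le kL+\bar b\,\log\frac{\mu_{\max}}{J_k}.
$$
Since $S\to\infty$, Lemma C.1 gives $J_k\to J^w_k$. Thus
$$
\liminf\frac{B_\epsilon}{\log(1/x)}\ge\frac1{\log(\mu_{\max}/J_k^w)} .
$$
The right side tends to $1/\gamma$ as $k\to\infty$. ∎

To prove Theorem 7(b), pass to a subsequence with $\eta Sx\to y_0\in(y_\star,\infty]$. If $y_0=\infty$, then eventually $b_1=0$. Otherwise Lemma 6 provides a fixed $k$ with $y_k>\eta C_0$, and Lemma C.1 shows that eventually $b_1\le k$. In both cases Lemma C.2 gives $B_\epsilon\sim\gamma^{-1}\log(1/x)$. Every subsequence has a further subsequence of this kind, so the claim holds for the whole sequence. ∎

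### C.4 Part (c) of Theorem 7: at the threshold

Let $S\to\infty$, and put $b=\lceil S^{\alpha-1}\rceil$. For large $S$:

- At $x=y_\star/(2\eta S)$, part (a) gives $B_\epsilon=\Theta(S^{K-2})$, so $d_b>\epsilon$.
- At $x=2y_\star/(\eta S)$, part (b) gives $B_\epsilon=O(\log S)$, so $d_b\le\epsilon$.

For fixed $S$ and $b$, the gap $d_b$ is continuous in $x$. It therefore equals $\epsilon$ at some intermediate $x$. The gaps decrease strictly from stage to stage, so at that $x$,
$$
T_\epsilon(S)=bS\sim S^\alpha=\Theta(x^{-\alpha}).
$$
By parts (a) and (b), the resulting bounded sequence $\eta Sx$ has no limit point other than $y_\star$. ∎

## D Proofs for Section 3.4

**Proof of Theorem 8(a).** Apply Theorem 7(b) with $S=\lceil y/(\eta x)\rceil$, and then let $y\downarrow y_\star$. This gives
$$
\limsup_{x\to0}\frac{x\,\min_ST_\epsilon(S)}{\log(1/x)}\le\frac{y_\star}{\eta\gamma}. \tag{17}
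$$
Let $S$ be a minimizer for each $x$. Since $K\ge3$, Theorem 7(a) and (17) rule out any subsequence on which $\eta Sx$ has a limit below $y_\star$. Hence $\liminf\eta Sx\ge y_\star$, and Lemma C.2 gives
$$
T_\epsilon(S)\ge(1-o(1))\,\frac{S\log(1/x)}\gamma .
$$
Comparing this with (17) proves both assertions.

**Proof of Theorem 8(b).** We show by induction that $h_b\ge\log\underline x+\gamma b/2$ for $b\le\bar b$. This is true for $b=0$. If it holds for some $b<\bar b$, then
$$
\frac1{q_b(1)}=1+e^{-h_b}\le1+\underline x^{-1}e^{-\gamma b/2}\le\frac{S_b}{C_0},
$$
and Lemma B.1(a) gives the claim for $b+1$.

By (5), $\bar b\le C(1+\log(1/\underline x))$. By Lemma B.1(b), $B_\epsilon\le\bar b+C/\epsilon$. Therefore
$$
T_\epsilon\le(C_0+1)B_\epsilon+\frac{C_0}{\underline x\,(1-e^{-\gamma/2})}\le C\Big(\frac1{\underline x}+\frac1\epsilon\Big).
$$

**Proof of Theorem 8(c).** This is the second bound of Lemma B.3. ∎
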